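\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title[]{Randomized Kaczmarz follows small\\ singular vectors in a single run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger showed that the expected error of Randomized Kaczmarz along a singular vector $v_\ell$ of $A$ decays exactly like $(1-\sigma_\ell^2/\|A\|_F^2)^k$. We remove the expectation for small singular values. With high probability, a single run satisfies the same identity, for all initial vectors at once, after $v_\ell$ is slightly tilted. Our bound on the tilt needs no spectral gap, and its leading term is optimal. We also determine how long the phenomenon lasts. If the rows have unit length and $\sigma_\ell$ is one of the smallest singular values and separated from the others, it persists, with a small relative error in the exponent, for $\exp(c\sigma_\ell^{-2})$ steps. An example shows that it can be over after $\exp(C\sigma_\ell^{-2}\log(1/\sigma_\ell))$ steps.
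\end{abstract}

\maketitle

\section{Introduction}
Consider a consistent system $Ax=b$, where $A\in\mathbb{R}^{m\times n}$ has rank $n$ and nonzero rows $a_1,\dots,a_m$. The Kaczmarz method \cite{kac} projects the current approximation onto the solution set of one equation,
$$x_{k+1}=x_k+\frac{b_i-\ip{a_i}{x_k}}{\|a_i\|^2}a_i .$$
In the randomized version, the indices are independent and $i$ has probability $\|a_i\|^2/\|A\|_F^2$. Let $\sigma_1\geq\dots\geq\sigma_n$ be the singular values of $A$, let $v_1,\dots,v_n$ be orthonormal right singular vectors, and put
$$\mu_\ell=\sigma_\ell^2/\|A\|_F^2 .$$
Strohmer \& Vershynin \cite{sv} proved $\E\|x_k-x\|^2\leq(1-\mu_n)^k\|x_0-x\|^2$. Following work of Jiao, Jin \& Lu \cite{jiao} on the early iterations, Steinerberger \cite{st} found that every singular vector has its own rate:
\begin{equation}\label{mean}
\E\ip{x_k-x}{v_\ell}=(1-\mu_\ell)^k\ip{x_0-x}{v_\ell}.
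\end{equation}
Does an actual run behave like this? The identity \eqref{mean} concerns a signed average, which could be small because of cancellation. Moreover, every step mixes the components. For $\ell<n$, what leaks into the direction $v_\ell$ from slower directions can be exponentially larger than the right-hand side.

The identity has been extended to momentum \cite{ald}, to noisy systems \cite{bergou} and to stochastic gradient descent \cite{alpay,chen}, again in expectation. Agaskar, Wang \& Lu \cite{aga} computed the mean squared error exactly and observed that typical runs can be much faster than the mean. Wu, Zou, Braverman \& Gu \cite{wu} obtained alignment with small eigenvalue directions for stochastic gradient descent with a small learning rate. The closest concentration results that we know are those of Anderson, Collins, Haddock, Lok \& Rebrova \cite{and}, which concern the scalar $\|x_k-x\|^2$, and those of Huang, Niles-Weed, Tropp \& Ward \cite{huang} on random matrix products. The latter measure the deviation on the scale of the slowest rate and require a small accumulated variance, whereas for $k$ Kaczmarz projections this variance is of order $k$. We show that a single run reproduces each of the slow rates in \eqref{mean} on its own scale.

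\section{Results}
\subsection{Summary}
Throughout, $c,C>0$ denote absolute constants. Apart from the singular values, the bounds involve
$$R=\|A\|_F^2\,\max_i\frac{a_i^\top(A^\top A)^{-1}a_i}{\|a_i\|^2},\qquad\text{which satisfies}\qquad n\leq R\leq\frac{\|A\|_F^2}{\min_i\|a_i\|^2}.$$
A singular value counts as small when $R\mu_\ell$ is small. For rows of unit length we have $R\leq m$ and $R\mu_\ell\leq\sigma_\ell^2$. Some such restriction is needed: for $A=I$, the method terminates after about $n\log n$ steps. There are four main points.
\begin{enumerate}
\item \S\ref{s1}: the expectation in \eqref{mean} can be dropped if $v_\ell$ is slightly tilted.
\item \S\ref{s2}: the corresponding singular values of the random map $x_0-x\mapsto x_k-x$ equal $(1-\mu_\ell)^k$ up to a small \emph{relative} error.
\item \S\ref{s3}: given a spectral gap, the identity persists for exponentially many steps, and the error points along $v_n$.
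\item \S\ref{s4}: this lifetime is optimal up to a logarithm in the exponent.
\end{enumerate}

\subsection{Removing the Expectation}\label{s1}
Given $k\geq1$ and $0<\delta<1$, we write
$$L=\log\frac{3mk}{\delta}\qquad\text{and}\qquad\varepsilon_\ell=\sqrt{\frac{RL}{k}}\,\left(k\mu_\ell+L^4\right).$$

\begin{theorem}\label{t1}
With probability at least $1-\delta$, for every $\ell$ with $\varepsilon_\ell\leq c$ there is a vector $h_\ell$ with $\|h_\ell\|\leq C\varepsilon_\ell$ such that, for all $x_0\in\mathbb{R}^n$,
\begin{equation}\label{path}
\ip{x_k-x}{v_\ell+h_\ell}=\left(1-\frac{\sigma_\ell^2}{\|A\|_F^2}\right)^k\ip{x_0-x}{v_\ell-h_\ell}.
\end{equation}
\end{theorem}

The vector $h_\ell$ depends on the rows that were drawn, but not on $x_0$ or $b$. The singular values may be clustered or repeated. For unit rows and $k=tm$,
$$\varepsilon_\ell\leq\sigma_\ell^2\sqrt{tL}+L^{9/2}/\sqrt t,$$
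so the theorem applies for $CL^9\leq t\leq c\sigma_\ell^{-4}/L$. At the end of this range the factor $(1-\mu_\ell)^k$ is as small as $\exp(-c\sigma_\ell^{-2}/L)$, far below what an additive estimate for $x_k-\E x_k$ with a polynomial rate can resolve.

We do not claim that the term $L^4$ is optimal. The term $\mu_\ell\sqrt{kRL}$, which dominates once $k\mu_\ell\geq L^4$, cannot be improved. This includes the logarithm when $k$ and $1/\delta$ are polynomial in $n$.

\begin{proposition}
For every large even $n$ and every $0<\sigma\leq1/2$ there is an $n\times n$ matrix with unit rows and $\sigma_n=\sigma$, with a choice of singular vectors, such that the following holds for each $k\geq n^2$. With probability at least $1/2$, there is an $\ell$ with $\sigma_\ell=\sigma$ for which \eqref{path} forces $\|h_\ell\|\geq c\min\{1,\mu_\ell\sqrt{kR\log n}\}$.
\end{proposition}

\subsection{Rates of a Single Run}\label{s2}
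We have $x_k-x=\Pi_k(x_0-x)$, where $\Pi_k$ is a product of $k$ random projections. Let $s_1\leq\dots\leq s_n$ be the singular values of $\Pi_k$, in increasing order.

\begin{theorem}\label{t2}
With probability at least $1-\delta$, every $\ell$ with $\varepsilon_\ell\leq c$ satisfies
$$\left|\frac{s_\ell}{(1-\mu_\ell)^k}-1\right|\leq C\varepsilon_\ell .$$
If $\varepsilon_n\leq c$, then on the same event, for all $x_0$,
$$\|x_k-\E x_k\|\leq C\varepsilon_n(1-\mu_n)^k\|x_0-x\|.$$
\end{theorem}

In this range, the worst value of $\|x_k-x\|^2/\|x_0-x\|^2$ in a typical run is therefore $(1+O(\varepsilon_n))(1-\mu_n)^{2k}$. The exponent is twice the one in the Strohmer--Vershynin bound.

\subsection{Stability over Long Times}\label{s3}
When $\sigma_\ell$ is separated from the other singular values, we can go much further. Let $r=n-\ell+1$ be its position counted from the bottom, and put
$$\zeta=\min\left\{\left(R\mu_\ell\left(r+\log\frac k\delta\right)\right)^{1/4},\ L^{3/2}\sqrt{R\mu_\ell}\right\}.$$

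\begin{theorem}\label{t3}
Suppose that $|\sigma_i^2-\sigma_\ell^2|\geq\gamma\sigma_\ell^2$ for all $i\neq\ell$, where $0<\gamma\leq1$. Let $k\geq1/\mu_\ell$ and $\zeta\leq c\gamma$. With probability at least $1-\delta$ there are vectors $v',v''$ within distance $C\zeta/\gamma$ of $v_\ell$ and a number $|\theta|\leq C\zeta$, all depending only on $\Pi_k$, such that for all $x_0$
$$\ip{x_k-x}{v'}=\left(1-\frac{\sigma_\ell^2}{\|A\|_F^2}\right)^{(1+\theta)k}\ip{x_0-x}{v''}.$$
If $\ell=n$ and $x_0$ is fixed, then with probability at least $1-\delta$ we have in addition
$$\sin\angle(x_k-x,v_n)\leq\frac{C\zeta}{\gamma}+Ce^{-c\gamma\mu_nk}\,\frac{\|x_0-x\|}{|\ip{x_0-x}{v''}|}$$
whenever the denominator is nonzero.
\end{theorem}

Take unit rows, and fix $\gamma$ and a small accuracy. By the first term in $\zeta$ and a union bound, there is a $c'>0$ depending only on these two quantities with the following property. If $r\leq c'\sigma_\ell^{-2}$, then with probability at least $1-\exp(-c'\sigma_\ell^{-2})$ the conclusions hold simultaneously for all
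$$1/\mu_\ell\leq k\leq\exp(c'\sigma_\ell^{-2}).$$

\subsection{The End of Stability}\label{s4}
The heuristic in \cite{st} is that the direction of $x_k-x$ tends to $\pm v_n$ as $k\to\infty$. This cannot be literally true. The error is orthogonal to the row used last, and almost surely every row is used infinitely often, so a limiting direction would lie in the kernel of $A$. Even approximate alignment need not last forever.

\begin{theorem}\label{t4}
There are $6\times3$ matrices with unit rows, $\sigma_1=\sigma_2\geq1$ and arbitrarily small $\sigma_3>0$ such that $\Pi_k=0$ with probability at least $0.99$ whenever
$$k\geq\exp\left(C\sigma_3^{-2}\log(1/\sigma_3)\right).$$
\end{theorem}

The identity in Theorem \ref{t3} is impossible when $\Pi_k=0$. Its lifetime for the smallest singular vector, in the worst case over matrices with unit rows and a fixed gap, is thus $\exp(\sigma_n^{-2+o(1)})$.

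\subsection{Finding the Smallest Singular Vector}
Steinerberger \cite{st} proposed running the method on $Ax=0$ to find vectors with a small Rayleigh quotient. Theorem \ref{t3} gives a guarantee for one such run. Let $x_0$ be uniform on the unit sphere and independent of the rows drawn. Then $|\ip{x_0}{v''}|\geq\delta\|v''\|/\sqrt n$ except with probability $\delta$. Under the hypotheses of the theorem for $\ell=n$, we conclude that with probability at least $1-2\delta$
$$\sin\angle(x_k,v_n)\leq C\zeta/\gamma+C\delta^{-1}\sqrt n\,e^{-c\gamma\mu_nk}.$$

\section{Proofs}
We first prove additive estimates, to be used on blocks of about $1/\mu_\ell$ steps. For Theorems \ref{t1} and \ref{t2} we join the blocks through the resolvent $(I+\Pi_k/\rho)^{-1}$ at the scale $\rho=(1-\mu_\ell)^k$. For Theorem \ref{t3} we join them with invariant cones. Several ingredients are borrowed. Quantities like $R$ and norms weighted by the inverse covariance are familiar from stochastic gradient descent \cite{jain}. Writing a product as a cyclic block system is standard in random matrix theory (see \cite{orourke}). Stopping a matrix martingale in order to control its own variance is used in \cite{ks}, and cone arguments are classical in hyperbolic dynamics.

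\subsection{Reduction to a product of projections}
Let $u_j$ be the normalized row used in step $j$, and let $\E_j$ be the expectation conditional on $u_1,\dots,u_j$. Put
$$P_j=u_ju_j^\top,\qquad M=\E P_j=A^\top A/\|A\|_F^2,\qquad D=I-M.$$
Then $\Pi_k=(I-P_k)\cdots(I-P_1)$ and $\E\Pi_k=D^k$. We write $E_k=\Pi_k-D^k$. Reversing the order of the rows shows that $\Pi_k^\top$ has the same law as $\Pi_k$.

By definition, $R$ is the maximum of $u^\top M^{-1}u$ over the normalized rows $u$. The bounds on $R$ stated above follow from $\E\,u_j^\top M^{-1}u_j=n$ and $a_ia_i^\top\preceq A^\top A$. We will use repeatedly that
\begin{equation}\label{basic}
P_j\preceq RM,\qquad\sum_{s\geq0}D^{2s}\preceq M^{-1},\qquad\|MD^s\|\leq\frac1{s+1},\qquad\sum_{j\geq1}\Pi_{j-1}^\top P_j\Pi_{j-1}\preceq I.
\end{equation}
The last sum telescopes, since its terms are $\Pi_{j-1}^\top\Pi_{j-1}-\Pi_j^\top\Pi_j$.

We also use Freedman's inequality in the form given by Tropp \cite[Corollary 1.3]{tropp}. Let $Z_j$ be martingale differences of size $d_1\times d_2$ with $\|Z_j\|\leq\beta$, and let $w,\lambda>0$. Outside an event of probability $(d_1+d_2)e^{-\lambda}$, for every $s$,
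$$\Big\|\sum_{j\leq s}\E_{j-1}Z_j^\top Z_j\Big\|,\ \Big\|\sum_{j\leq s}\E_{j-1}Z_jZ_j^\top\Big\|\leq w\quad\Longrightarrow\quad\Big\|\sum_{j\leq s}Z_j\Big\|\leq\sqrt{2w\lambda}+\beta\lambda .$$

\subsection{One block}
The first lemma is responsible for the exponential lifetime. What matters is that it is already useful when $T$ is a large constant times $R\lambda$.

\begin{lemma}\label{l1}
Let $\|y\|=1$, $T\geq1$ and $\lambda\geq1$. With probability at least $1-e^{-\lambda}$,
$$\sum_{s\leq T}\|E_sy\|^2\leq CR\lambda\qquad\text{and}\qquad\|E_Ty\|\leq C(R\lambda/T)^{1/4}.$$
\end{lemma}

\begin{proof}
It suffices to obtain failure probability $5e^{-\lambda}$ and then to replace $\lambda$ by $3\lambda$. All indices are at most $T$. Put $\tau=R\lambda$, $y_j=\Pi_jy$, $z_j=E_jy$ and
$$\alpha_j=\ip{u_j}{y_{j-1}},\qquad q_j=\E_{j-1}\alpha_j^2=y_{j-1}^\top My_{j-1},\qquad J=\{j:q_j>1/\tau\}.$$
By \eqref{basic}, $\alpha_j^2\leq Rq_j$ and $\sum\alpha_j^2\leq1$. Hence the variables $\chi_j=\lambda\alpha_j^2/\max\{1,\tau q_j\}$ lie in $[0,1]$ and have sum at most $\lambda$. Since $e^{-t}\leq1-t/2$ on $[0,1]$, the process $\exp\sum_{j\leq s}(\frac12\E_{j-1}\chi_j-\chi_j)$ is a supermartingale. By Markov's inequality, $\sum\min\{q_j,1/\tau\}\leq4$ except with probability $e^{-\lambda}$. We work on this event, where
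\begin{equation}\label{few}
|J|\leq4\tau\qquad\text{and}\qquad\sum_{j\notin J}q_j\leq4 .
\end{equation}

We have $z_j=Dz_{j-1}-\xi_j$ with $\xi_j=(P_j-M)y_{j-1}$. Define
$$f_s=z_s^\top M^{-1}z_s+\sum_{j<s}\|z_j\|^2\qquad\text{and}\qquad g_j=M^{-1}Dz_{j-1}.$$
Since $DM^{-1}D\preceq M^{-1}-I$,
\begin{equation}\label{energy}
f_j-f_{j-1}\leq-2\ip{g_j}{\xi_j}+2R\alpha_j^2+2q_j .
\end{equation}
By \eqref{few} and $q_j\leq1$, the last two terms sum to at most $C\tau$. Let $H=C_0\tau$, with $C_0$ to be chosen, and replace $g_j$ by $0$ if $f_i>H$ for some $i<j$. Then $g_j$ is predictable, and
$$g_j^\top Mg_j\leq H,\qquad\ip{g_j}{u_j}^2\leq RH,\qquad\|Mg_j\|\leq2 .$$

Membership in $J$ is predictable as well. The martingale differences $1_{j\notin J}\ip{g_j}{\xi_j}$ are bounded by $2\sqrt{RH/\lambda}$, and their conditional variances sum to at most $4RH$. By Freedman's inequality, all their partial sums have size at most $C\sqrt{H\tau}$, except with probability $2e^{-\lambda}$.

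The variables $1_{j\in J}\ip{g_j}{u_j}^2$ lie in $[0,RH]$. Their conditional means sum to at most $4\tau H$ and their conditional variances to at most $4\tau RH^2$. Their sum is therefore at most $C\tau H$, except with probability $2e^{-\lambda}$. The Cauchy--Schwarz inequality and $\sum\alpha_j^2\leq1$ now give
$$\sum_{j\in J}|\ip{g_j}{\xi_j}|\leq\sum_{j\in J}|\ip{g_j}{u_j}\alpha_j|+2|J|\leq C\sqrt{H\tau}+8\tau .$$
If $s$ were the first index with $f_s>H$, summing \eqref{energy} would give $H<C(\sqrt{H\tau}+\tau)$. This is false for large $C_0$. Thus $f_s\leq H$ for all $s\leq T$, and the first claim follows because $M^{-1}\succeq I$.

The second claim is trivial for $T\leq4\tau$. Otherwise let $p=\sqrt{T\tau}\leq T/2$, and choose $s\in[T-p,T]$ with $\|z_s\|^2\leq H/p$. Write $d_i=D^iy$. For $T/2\leq i\leq T$ we have $d_i^\top Md_i\leq1/T$, and therefore
$$\|d_i\|^2-\|d_{i+1}\|^2\leq2/T,\qquad|\ip{d_i}{z_i}|\leq\sqrt{H/T}.$$
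The norms $\|y_i\|$ decrease, so $\|d_T+z_T\|^2\leq\|d_s+z_s\|^2$. Expanding both sides gives
$$\|z_T\|^2\leq H/p+2p/T+4\sqrt{H/T}\leq C\sqrt{\tau/T}.\qedhere$$
\end{proof}

\begin{lemma}\label{l2}
For $T\geq1$ we have $\|\E E_T^\top E_T\|=\|\E E_TE_T^\top\|\leq18R/T$. If $\lambda\geq\log(3mT)$, then $\|E_T\|\leq C\lambda^{3/2}\sqrt{R/T}$ with probability at least $1-e^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $\Pi_{T,s}=(I-P_T)\cdots(I-P_{s+1})$ and $E_{T,s}=\Pi_{T,s}-D^{T-s}$. Then
\begin{equation}\label{split}
E_s=-\sum_{j=1}^sD^{s-j}(P_j-M)\Pi_{j-1}\qquad\text{and}\qquad E_T=\Pi_{T,s}E_s+E_{T,s}D^s .
\end{equation}

\emph{The variance.} Consider the seminorms $|y|_s=(\E\|E_sy\|^2)^{1/2}$. Orthogonality of martingale differences and \eqref{basic} give
$$\sum_{s\geq0}|y|_s^2\leq\sum_{j\geq1}\E\Big[\ip{u_j}{\Pi_{j-1}y}^2\sum_{s\geq j}\|D^{s-j}u_j\|^2\Big]\leq R\|y\|^2 .$$
For $T/2\leq s\leq T$, the second identity in \eqref{split} and $D^s=D^T+\sum_{s\leq i<T}MD^i$ imply
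$$|y|_T\leq|y|_s+|D^Ty|_{T-s}+\sum_{T/2\leq i<T}|MD^iy|_{T-s}.$$
We take the $\ell^2$ norm over these $s$. Since $\sum_{T/2\leq i<T}\|MD^i\|\leq1$, we obtain $\sqrt{T/2}\,|y|_T\leq3\sqrt R\|y\|$. Finally, $E_T^\top$ has the same law as $E_T$.

\emph{The tail.} It suffices to obtain failure probability $(3mT)^Ce^{-\lambda}$ and then to rescale $\lambda$. We begin with two auxiliary bounds.

Let $W_s=\sum_{j\leq s}\Pi_{j-1}^\top M\Pi_{j-1}$. The martingale differences $\Pi_{j-1}^\top(M-P_j)\Pi_{j-1}$ have norm at most $1$, and their conditional second moments up to time $s$ sum to at most $W_s$. At the first $s$ with $\|W_s\|>8\lambda$ we have $\|W_s\|\leq9\lambda$, while the martingale has norm at least $8\lambda-1\geq7\lambda$ by \eqref{basic}. Freedman's inequality excludes this except with probability $2ne^{-\lambda}$. So we may assume $\|W_T\|\leq8\lambda$.

Next, let $u$ be a normalized row and $j\leq T$. By Lemma \ref{l1}, except with probability $e^{-\lambda}$,
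$$(j+1)\|\Pi_ju\|^2\leq\sum_{s=0}^j\|\Pi_su\|^2\leq2\sum_{s\geq0}\|D^su\|^2+2\sum_{s\leq T}\|E_su\|^2\leq CR\lambda .$$
The same bound holds for $\Pi_j^\top$, which has the same law. After a union bound over $u$ and $j$, we may assume that $\kappa_j=\max_u\|\Pi_j^\top u\|^2$ satisfies $\sum_{j<T}\kappa_j\leq CR\lambda^2$.

Now stack $E_1,\dots,E_T$ into an $nT\times n$ matrix $\mathbf E$. Let $K_j$ be the stack of the matrices $1_{s\geq j}D^{s-j}$, $1\leq s\leq T$, so that $K_j^\top K_j\preceq M^{-1}$. By \eqref{split}, $\mathbf E=-\sum_j(Z_j-\E_{j-1}Z_j)$ with $Z_j=K_jP_j\Pi_{j-1}$. We have $\|Z_j\|\leq\sqrt R$ and
$$\E_{j-1}Z_j^\top Z_j\preceq R\,\Pi_{j-1}^\top M\Pi_{j-1},\qquad\E_{j-1}Z_jZ_j^\top\preceq\kappa_{j-1}K_jMK_j^\top\preceq\kappa_{j-1}I .$$
Centering only decreases these second moments. Freedman's inequality and the two auxiliary bounds give $\|\mathbf E\|\leq C\lambda^{3/2}\sqrt R$. By reversing the order of the rows, the same holds for the stack $\mathbf E'$ of the matrices $E_{T,s}^\top$, $0\leq s<T$. For unit vectors $y,z$, \eqref{split} gives
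$$|\ip{z}{E_Ty}|\leq\|E_sy\|+\|E_{T,s}^\top z\|.$$
Taking the $\ell^2$ norm over $1\leq s\leq T$ yields $\sqrt T\,\|E_T\|\leq\|\mathbf E\|+\|\mathbf E'\|$.
\end{proof}

\subsection{Many blocks}
The next lemma involves neither the norm of $B$ nor any gaps in its spectrum.

\begin{lemma}\label{l3}
Let $B\succeq0$ be an $n\times n$ matrix, let $0=t_0<\dots<t_N=k$ be integers, and let $Y_j=B^{t_j-t_{j-1}}+F_j$, where the $F_j$ are independent and
$$\|F_j\|\leq\beta,\qquad\|\E F_j\|,\ \|\E F_j^\top F_j\|,\ \|\E F_jF_j^\top\|\leq w .$$
If $\lambda\geq\log(3nN)$ and $\eta=\sqrt{Nw\lambda}+\beta\lambda\leq c$, then with probability at least $1-e^{-\lambda}$ the matrix $I+Y_N\cdots Y_1$ is invertible and
$$\|(I+Y_N\cdots Y_1)^{-1}-(I+B^k)^{-1}\|\leq C\eta .$$
\end{lemma}

\begin{proof}
Consider the linear map
$$(y_0,\dots,y_N)\mapsto(y_0+y_N,\ y_1-Y_1y_0,\ \dots,\ y_N-Y_Ny_{N-1}).$$
Let $G_j$ be its inverse, if it exists, when $F_{j+1},\dots,F_N$ are replaced by $0$. We denote the $n\times n$ blocks of $G_j$ by $G_j(p,q)$, $0\leq p,q\leq N$. The two matrices in the statement are $G_N(0,0)$ and $G_0(0,0)$. Solving the recursion gives
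$$G_0(p,q)=\begin{cases}B^{t_p-t_q}(I+B^k)^{-1}&\text{if }p\geq q,\\-B^{k+t_p-t_q}(I+B^k)^{-1}&\text{if }p<q.\end{cases}$$
All these blocks have norm at most $1$, since $t^i\leq1+t^k$ for $t\geq0$ and $0\leq i\leq k$.

Suppose that $G=G_{j-1}$ exists and that all its blocks have norm at most $2$. Put $\Gamma=G(j-1,j)$. We may assume $\beta\leq1/4$. By the Woodbury formula, $G_j$ exists and
$$\Delta_j:=G_j(p,q)-G(p,q)=G(p,j)\,\Phi\,G(j-1,q),$$
where
$$\Phi=F_j(I-\Gamma F_j)^{-1}=(I-F_j\Gamma)^{-1}F_j=F_j+F_j(I-\Gamma F_j)^{-1}\Gamma F_j .$$
The first two expressions give $\Phi\Phi^\top\preceq4F_jF_j^\top$ and $\Phi^\top\Phi\preceq4F_j^\top F_j$. The third gives $|\ip{z}{(\Phi-F_j)y}|\leq4\|F_j^\top z\|\|F_jy\|$. Let $\E_{j-1}$ now denote conditioning on $F_1,\dots,F_{j-1}$, which determine $G$. By the Cauchy--Schwarz inequality, $\|\E_{j-1}\Phi\|\leq5w$. Hence
$$\|\Delta_j\|\leq8\beta,\qquad\|\E_{j-1}\Delta_j\|\leq20w,\qquad\|\E_{j-1}\Delta_j^\top\Delta_j\|,\ \|\E_{j-1}\Delta_j\Delta_j^\top\|\leq64w .$$
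Stop at the first $j$ for which a block of $G_j$ has norm greater than $2$, and set all later increments to zero. We apply Freedman's inequality, with $3\lambda$ in place of $\lambda$, to $\Delta_j-\E_{j-1}\Delta_j$ for each of the $(N+1)^2$ pairs $(p,q)$. With probability at least $1-e^{-\lambda}$,
$$\|G_j(p,q)-G_0(p,q)\|\leq C\eta+20Nw\leq C'\eta$$
for all $p,q$ and all $j$ up to and including the stopping time. If $C'\eta\leq1$, the process is therefore never stopped, and the estimate holds for $j=N$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
Fix $\ell$ with $\varepsilon_\ell\leq c$. Write $\mu=\mu_\ell$, $\rho=(1-\mu)^k$ and $B=D/(1-\mu)$, and note that $\mu\leq\varepsilon_\ell\leq1/2$. Divide the $k$ steps into $N=\lceil k\mu\rceil$ consecutive blocks with lengths $T_j\in[k/(2N),2k/N]$. Let $Y_j$ be the product of the projections in block $j$, multiplied by $(1-\mu)^{-T_j}\leq e^4$. Then $Y_N\cdots Y_1=\Pi_k/\rho$, and $F_j=Y_j-B^{T_j}$ has mean zero and norm at most $2e^4$. Put
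$$w=CRN/k\qquad\text{and}\qquad\beta=CL^{3/2}\sqrt{RN/k}.$$
By Lemma \ref{l2}, both second moments of $F_j$ have norm at most $w$, and $\|F_j\|\leq\beta$ except with probability $e^{-3L}$. Replace $F_j$ by $0$ on this exceptional event. The second moments do not increase, and the new mean has norm at most $2e^4e^{-3L}\leq w$. Since $N\leq k\mu+L^4$,
$$\sqrt{NwL}+\beta L\leq C\sqrt{RL/k}\,\big(N+\sqrt{NL^4}\big)\leq C\varepsilon_\ell .$$
We apply Lemma \ref{l3} with $\lambda=2L$. Except with probability $Ne^{-3L}+e^{-2L}\leq\delta/n$, we obtain
\begin{equation}\label{res}
\|S-S_0\|\leq C\varepsilon_\ell,\qquad\text{where}\quad S=(I+\Pi_k/\rho)^{-1},\quad S_0=(I+D^k/\rho)^{-1}.
\end{equation}
With probability at least $1-\delta$, this holds for all admissible $\ell$.

Set $h_\ell=2(S-S_0)^\top v_\ell$. As $S_0v_\ell=v_\ell/2$, we have $v_\ell+h_\ell=2S^\top v_\ell$. Multiplying by $I+\Pi_k^\top/\rho$ gives
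$$\Pi_k^\top(v_\ell+h_\ell)=\rho\,(v_\ell-h_\ell).$$
The inner product of this equation with $x_0-x$ is \eqref{path}.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof}
Choose $\phi\in(0,\pi/4)$ with $2\sin^2\phi=\sigma^2$. Let $A$ be the direct sum of $n/2$ copies of the matrix with rows $(\pm\sin\phi,\cos\phi)$. Then $R=n$, and the first coordinate vector $v$ of each copy is a singular vector with $\mu=\sigma^2/n$.

With probability tending to $1$ as $n\to\infty$, every copy is visited at least $k/n+1$ times. Condition on such numbers of visits $k_i$. Let $X_i$ count how often two consecutive visits to copy $i$ use different rows. These variables are independent, with laws $\operatorname{Bin}(k_i-1,1/2)$. In copy $i$,
$$\Pi_kv=(\cos2\phi)^{X_i}\cos\phi\cdot(\cos\phi,\pm\sin\phi).$$
If \eqref{path} holds for $v$ with a vector $h$ of norm at most $1/4$, then the choice $x_0-x=v$ gives
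$$|X_i\log\cos2\phi+2\log\cos\phi-k\log(1-\mu)|\leq C\|h\|.$$
Since $|\log\cos2\phi|\geq n\mu$, this implies $n\mu|X_i-X_*|\leq C\|h\|$ for a deterministic number $X_*$. By symmetry and the standard lower bound for binomial tails, $|X_i-X_*|\geq c\sqrt{(k/n)\log n}$ with probability at least $n^{-1/2}$, whatever the value of $X_*$. By independence, this happens for some $i$ with probability at least $1-e^{-\sqrt n/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
We work on the event \eqref{res} and write $\eta=\|S-S_0\|\leq1/4$. If $y'=\Pi_ky/\rho$, then $y=S(y+y')$, so
\begin{equation}\label{graph}
\|(I-S_0)y-S_0y'\|\leq\eta(\|y\|+\|y'\|).
\end{equation}
On the span of $v_\ell,\dots,v_n$ we have $0\preceq S_0\preceq I/2$. For $y$ in this span, projecting \eqref{graph} onto it gives $\|y\|\leq\|y'\|+2\eta(\|y\|+\|y'\|)$. The span has dimension $n-\ell+1$.

On the span of $v_1,\dots,v_\ell$ we have $I/2\preceq S_0\preceq I$. If $y'$ lies in this span, then in the same way $\|y'\|\leq\|y\|+2\eta(\|y\|+\|y'\|)$. The corresponding vectors $y$ form a space of dimension at least $\ell$. The min--max principle now yields
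$$\frac{1-2\eta}{1+2\eta}\leq\frac{s_\ell}{\rho}\leq\frac{1+2\eta}{1-2\eta}.$$
For $\ell=n$ we have $\|S_0^{-1}\|\leq2$ and hence $\|S^{-1}\|\leq4$. Therefore
$$\|\Pi_k-D^k\|=\rho\,\|S^{-1}(S_0-S)S_0^{-1}\|\leq8\eta\rho .\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
Write $v=v_\ell$, $\mu=\mu_\ell$ and $B=D/(1-\mu)$. The assumption on $\zeta$ implies $\mu\leq1/2$. Let $K=\lceil1/\mu\rceil$, and divide the steps into $N=\lfloor k/K\rfloor$ blocks with lengths $T_j\in[K,2K)$. Then $k\mu/4\leq N\leq k\mu$. Define $Y_j=B^{T_j}+F_j$ as in the proof of Theorem \ref{t1}, without truncation. The normalizing factors are at most $e^8$.

Let $V$ be the span of $v_\ell,\dots,v_n$, and let $U$ be the span of $v$ and the fixed vector $x_0-x$ of the second assertion. We claim that, with probability at least $1-\delta$ and with $\nu=C\zeta$, for all $j$
\begin{equation}\label{good}
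\|F_j^\top y\|\leq\nu\|y\|\ \text{ on }Y_{j+1}^\top\cdots Y_N^\top V,\qquad\|F_jy\|\leq\nu\|y\|\ \text{ on }Y_{j-1}\cdots Y_1U .
\end{equation}
If $\zeta$ equals the second term in its definition, this is Lemma \ref{l2} with $\lambda=L$. Otherwise, observe that both subspaces are independent of $F_j$ and have dimension at most $2r$. Their unit spheres have $1/2$-nets with at most $5^{2r}$ points. The claim then follows from Lemma \ref{l1} with $\lambda=C(r+\log(k/\delta))$ and a union bound. We assume \eqref{good} and take $c$ so small that $\eta:=8\nu/\gamma\leq1/4$.

\emph{Two cones.} Let $Q_f$ and $Q_s$ be the projections onto the spans of the faster vectors $v_i$, $i<\ell$, and of the slower vectors $v_i$, $i>\ell$. For $T\geq1/\mu$, the matrix $B^T$ fixes $v$. It is at most $e^{-\gamma}\leq1-\gamma/2$ on the range of $Q_f$ and at least $1+\gamma$ on the range of $Q_s$. If $\|y'-B^Ty\|\leq\nu\|y\|$, then the following implications hold, where $Q^\perp=I-Q$.
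\begin{enumerate}
\item[(a)] If $\|Q_fy\|\leq\eta\|Q_f^\perp y\|$, then the same is true of $y'$, and $\|Q_f^\perp y'\|\geq(1-2\nu)\|Q_f^\perp y\|$.
\item[(b)] If $\|Q_sy\|>\eta\|Q_s^\perp y\|$, then the same is true of $y'$.
\end{enumerate}
For (a), put $q=\|Q_f^\perp y\|$, so that $\|y\|\leq2q$. Then $\|Q_f^\perp y'\|\geq(1-2\nu)q$ and
$$\|Q_fy'\|\leq(1-\gamma/2)\eta q+2\nu q=(\eta-2\nu)q\leq\eta(1-2\nu)q .$$
For (b), put $p=\|Q_sy\|$, so that $\|y\|\leq2p/\eta$. Then $\|Q_sy'\|\geq(1+3\gamma/4)p$, while $\eta\|Q_s^\perp y'\|\leq(1+2\nu)p$, which is smaller.

\emph{The identity.} Choose a nonzero $w_N\in V$, depending only on $\Pi_k$, with $Q_s\Pi_k^\top w_N=0$. This is possible because we impose $r-1$ linear conditions on a space of dimension $r$. Put $w_{j-1}=Y_j^\top w_j$. By \eqref{good}, both implications apply to each step $w_j\mapsto w_{j-1}$.

Since $Q_fw_N=0$, (a) shows that all $w_j$ are nonzero and $\|Q_fw_j\|\leq\eta\|w_j\|$. Since $Q_sw_0=0$, (b) shows that $\|Q_sw_j\|\leq\eta\|w_j\|$ for all $j$. Thus the numbers $\alpha_j=\ip{w_j}{v}$ satisfy $\alpha_j^2\geq(1-2\eta^2)\|w_j\|^2$, and consequently
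$$\|w_j/\alpha_j-v\|\leq2\eta,\qquad|\alpha_{j-1}-\alpha_j|\leq\nu\|w_j\|\leq2\nu|\alpha_j| .$$
In particular, $\alpha_0/\alpha_N>0$ and $|\log(\alpha_0/\alpha_N)|\leq3\nu N\leq3\nu k\mu$. With $v'=w_N/\alpha_N$ and $v''=w_0/\alpha_0$ we obtain
$$\Pi_k^\top v'=(1-\mu)^k\,\frac{\alpha_0}{\alpha_N}\,v''=(1-\mu)^{(1+\theta)k}v'',\qquad|\theta|\leq3\nu .$$

\emph{The direction.} Let $\ell=n$ and $\alpha=\ip{x_0-x}{v''}\neq0$. The identity shows that $x_k\neq x$. Write $x_0-x=\alpha v+z_0$. Since $\ip{v}{v''}=1$, we have $z_0\perp w_0$ and $\|z_0\|\leq3\|x_0-x\|$. Put $y_j=Y_j\cdots Y_1v$ and $z_j=Y_j\cdots Y_1z_0$. Both sequences are covered by \eqref{good}. By (a) and $\nu\leq\gamma/32$,
$$\|Q_fy_N\|\leq\eta\|y_N\|\qquad\text{and}\qquad\|y_N\|\geq(1-\gamma/16)^N .$$
The product $\ip{z_j}{w_j}$ does not depend on $j$, so it vanishes. Hence $|\ip{z_j}{v}|\leq2\eta\|z_j\|$ and $\|Q_fz_j\|^2\geq\frac34\|z_j\|^2$. It follows that
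$$\|z_{j+1}\|\leq\left(\sqrt{1-9\gamma/16}+\nu\right)\|z_j\|\leq(1-\gamma/4)\|z_j\| .$$
The ratio $t=\|z_N\|/\|\alpha y_N\|$ is therefore at most $3e^{-\gamma N/8}\|x_0-x\|/|\alpha|$. The error $x_k-x$ is a multiple of $\alpha y_N+z_N$. If $t\leq1/2$, the sine of its angle with $v$ is at most $(\eta+t)/(1-t)\leq2(\eta+t)$. For $t>1/2$ the last bound is trivial. Since $N\geq k\mu/4$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
For a large integer $q$, let $\phi\in(0,\pi/4)$ solve $\cos^{q+1}\phi=\sin\phi$. Then $\phi\to0$ as $q\to\infty$. Write $s=\sin\phi$ and $t=\cos\phi$, and let $A$ have the rows
$$e_1,\qquad e_2,\qquad te_1\pm se_3,\qquad te_2\pm se_3 .$$
Then $A^\top A=\operatorname{diag}(1+2t^2,1+2t^2,4s^2)$, so $\sigma_3=2s$.

We exhibit a sequence of rows that annihilates every error. The rows $e_1,e_2$ leave a multiple of $e_3$. The row $te_1+se_3$ maps $e_3$ to $t^2e_3-ste_1$. The row $te_2+se_3$ followed by $e_2$ fixes $e_1$ and multiplies $e_3$ by $t^2$. After $q$ such pairs we arrive at
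$$t^{2q+2}e_3-ste_1=-s\,(te_1-se_3),$$
which the row $te_1-se_3$ maps to zero.

The sequence has length $p=2q+4$. Since $q+1=\log(1/s)/\log(1/t)\leq2s^{-2}\log(1/s)$, we have $p\leq C\sigma_3^{-2}\log(1/\sigma_3)$. Disjoint groups of $p$ consecutive steps coincide with this sequence independently, each with probability $6^{-p}$. Hence
$$\mathbb P(\Pi_k\neq0)\leq(1-6^{-p})^{\lfloor k/p\rfloor}\leq e^{-5}<0.01\qquad\text{for }k\geq5p\,6^p .\qedhere$$
\end{proof}

\end{document}
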